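\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Simple Non-Adaptive Privacy Attack\\ on Gale-Shapley with Colluding Proposers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participants in a matching market trust the organizer to keep their rankings confidential. Fahrenkrog-Petersen, Figiel, Melnyk, Milentijevi\'c and Schmid showed that the computed matchings alone can give these rankings away. Suppose that each side has $n$ agents with strict and complete lists, and that the receivers never change theirs. If all proposers collude, they can recover every receiver's list from $n^2$ runs of the Gale-Shapley algorithm.

In this work, we give a short direct proof of this theorem through a different attack. The proposers play a round-robin tournament in which the receivers decide the games. All $n^2$ inputs are fixed in advance, and each run ends after at most two rounds of proposals, so its outcome can be read off without induction or auxiliary lemmas. For the same setting, we also show that deterministic non-adaptive attacks need at least $\binom n2$ runs, while $O(n\log n)$ runs suffice for an adaptive attack.
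\end{abstract}

\section{Introduction}

Stable matchings are used to place students in schools and doctors in hospitals. The participants hand their rankings to a server and see only the resulting assignment. When the assignment is computed repeatedly, however, one side can vary its reports and watch how the outcome responds.

Fahrenkrog-Petersen et al.~\cite{source} formalized such \emph{privacy attacks} for markets with $n$ honest and $n$ colluding agents and strict, complete lists. Their main theorem~\cite[Theorem~1]{source} concerns the Gale-Shapley algorithm with the colluding side proposing. It states that $n^2$ runs suffice to recover all honest lists.

\paragraph{Our Contribution}
We reprove this theorem in the same model and with the same bound. The idea is that two proposers who share their first two choices form a market of their own, provided that nobody else proposes to these two receivers. The outcome of this small market tells us how the first receiver compares the two proposers. Many such markets fit into one run, and addition modulo $n$ schedules all the comparisons. In this model, we show that:
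\begin{itemize}
\item one explicit set of $n^2$ inputs, depending only on $n$, reveals all honest lists (Theorem~\ref{thm:main}),
\item an attacker who chooses the comparisons adaptively needs only $O(n\log n)$ runs (Proposition~\ref{prop:adaptive}),
\item no fixed set of fewer than $\binom n2$ inputs always reveals all honest lists (Proposition~\ref{prop:lower}).
\end{itemize}
The first item is the simpler proof, and it uses nothing but the definition of the algorithm. The other two are supplements on which it does not depend.

\paragraph{Example}
Figure~\ref{fig:example} shows one run of the attack for $n=5$. The receiver $h_2$ hears from $d_1$ and $d_4$, keeps the one it prefers, and sends the other to $h_0$, who is free. At the same time, $h_3$ chooses between $d_2$ and $d_3$ and sends the other to $h_4$. The remaining proposer $d_0$ is alone at $h_1$. Everyone is now matched, and the partners of $h_2$ and $h_3$ reveal two comparisons.

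\begin{figure}[ht]
\centering
\begin{tabular}{lll}
\hline
Proposers & Submitted list & What the matching reveals\\
\hline
$d_1,d_4$ & $h_2\succ h_0\succ\cdots$ & whether $h_2$ prefers $d_1$ or $d_4$\\
$d_2,d_3$ & $h_3\succ h_4\succ\cdots$ & whether $h_3$ prefers $d_2$ or $d_3$\\
$d_0$ & $h_1\succ\cdots$ & \\
\hline
\end{tabular}
\caption{Iteration $(s,t)=(0,1)$ of the attack in Theorem~\ref{thm:main}, for $n=5$.}
\label{fig:example}
\end{figure}

\section{Related Work}

The stable marriage problem and the algorithm studied here are due to Gale and Shapley~\cite{gs}. The attack model and the $n^2$ bound are due to~\cite{source}, which contains the only earlier proof that we know of.

That proof recovers each list from the top down, by induction. A lemma based on stability supplies the first choices. To find the next entry in the list of an agent $h$, the proposers already located in that list rank $h$ last, and all others rank $h$ first. This can set off long chains of rejections, so a counting argument by contradiction is used to show that no chain returns to $h$. (Skipping the last entry of each list gives $n(n-1)$ runs, the count stated for the decentralized version in~\cite[Lemma~5]{source}.) Our attack removes the need for the induction, the lemma and the counting argument. No input depends on an earlier output, first choices get no special treatment, and a rejected proposer always moves to a free receiver.

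The ingredients of our attack are familiar. Letting two proposers compete for one receiver is folklore, and the two-by-two market appears as the toy example in~\cite[Figure~1]{source}. Isolating a submarket by giving the other proposers uncontested first choices is also standard; see, for example, Thomas~\cite[Section~2.2.1]{thomas}. Pairing $a$ with $b$ in round $a+b \bmod n$ is a textbook schedule for round-robin tournaments~\cite{rosen}. It differs from the Round-Robin attack of~\cite{source}, in which all proposers submit the same list. What we add is the observation that running two-by-two markets side by side on this schedule proves the whole theorem.

Comparisons and sorting have been linked to stable marriage before. Cook, Filmus and L\^e~\cite{cfl}, following Subramanian, study its relation to comparator circuits. Bei, Chen and Zhang~\cite{bcz} use sorting to find a stable matching under unknown preferences, in a model where the learner suggests matchings and is told blocking pairs; see also~\cite{egk}. Our adaptive bound relies on the sorting network of Ajtai, Koml\'os and Szemer\'edi~\cite{aks}.

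\section{Privacy Attacks}

\subsection{Model}

We work in the centralized model of~\cite{source}.

\paragraph{Stable marriage/matching}
There are $n$ \emph{honest} agents $H=\{h_0,\dots,h_{n-1}\}$ and $n$ \emph{dishonest} agents $D=\{d_0,\dots,d_{n-1}\}$. A preference list is a strict ordering of the entire opposite side. The lists of the two sides form the matrices $\Pi^H$ and $\Pi^D$. A perfect matching between $H$ and $D$ is \emph{stable} if no two agents prefer each other to their partners.

\paragraph{Centralized privacy attack}
The matrix $\Pi^H$ is arbitrary, fixed, and hidden from an attacker who controls all of $D$. In one \emph{iteration}, the attacker submits a matrix $\Pi^D$, a server runs the matching algorithm on $(\Pi^H,\Pi^D)$, and the attacker sees only the final matching. An attack \emph{learns everything} if, for every $\Pi^H$, the observed matchings determine $\Pi^H$. It is \emph{non-adaptive} if all its matrices are chosen before the first iteration.

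\section{Theoretical Results}

\subsection{Gale-Shapley Matching Algorithm}

The server runs the Gale-Shapley algorithm~\cite{gs}, called Propose\&Reject in~\cite{source}, with $D$ as the proposing side. In each round, every unmatched agent of $D$ proposes to the first agent on its list that has not yet rejected it. Every agent of $H$ keeps its favorite among its new proposers and its current partner, if any, and rejects the others. Once all agents are matched, the server outputs the matching. These rounds are internal to a single iteration.

\subsection{Analysis of the centralized algorithm}

We now prove the theorem of~\cite{source}, with the added property that the attack is non-adaptive.

\begin{theorem}\label{thm:main}
If the server runs Propose\&Reject with the dishonest side proposing, then there is a deterministic, non-adaptive attack that learns everything in $n^2$ iterations.
\end{theorem}

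\begin{proof}
Read subscripts and congruences modulo $n$. The attack has one iteration for each $(s,t)\in\{0,\dots,n-1\}^2$. The involution $d_a\mapsto d_{s-a}$ splits $D$ into pairs and singletons, which submit the following lists, completed arbitrarily:
\[
\begin{array}{ll}
\text{both members of a pair }\{d_a,d_b\}\text{ with }0\le a<b<n: & h_{a+t}\succ h_{b+t}\succ\cdots\\[2pt]
\text{a singleton }\{d_c\}: & h_{c+t}\succ\cdots
\end{array}
\]
Adding $t$ permutes the subscripts, so no honest agent is displayed for two different groups.

In the first round, each singleton is therefore accepted. For each pair, $h_{a+t}$ receives proposals from exactly $d_a$ and $d_b$, and keeps the one it prefers. In the second round, the other one proposes to $h_{b+t}$, who has no other proposer and accepts. Everyone is now matched. Hence the output matches $h_{a+t}$ to whichever of $d_a$ and $d_b$ it prefers.

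For any honest agent $h_i$ and any $a<b$, the iteration with $s\equiv a+b$ and $t\equiv i-a$ thus shows whether $h_i$ prefers $d_a$ or $d_b$. These comparisons determine $\Pi^H$.
\end{proof}

\subsection{Adaptive and non-adaptive attacks}

We close with two supplements on the number of iterations. The first replaces the tournament by a sorting algorithm. It uses the theorem of~\cite{aks} that $n\ge2$ items can be sorted deterministically in $O(\log n)$ steps, each of which compares disjoint pairs of items.

\begin{proposition}\label{prop:adaptive}
In the setting of Theorem~\ref{thm:main}, with $n\ge2$, there is a deterministic, adaptive attack that learns everything in $O(n\log n)$ iterations.
\end{proposition}

\begin{proof}
A \emph{question} asks an honest agent to compare a pair of dishonest agents. Any $m$ questions, no two of which share an agent, can be answered in one iteration, as follows. Each of the $m$ pairs puts the honest agent of its question first. The other $n-m$ honest agents are handed out, one to each pair as its second choice and one to each of the $n-2m$ remaining dishonest agents as its first choice. The run then proceeds as in the proof of Theorem~\ref{thm:main}.

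Now sort $D$ by the algorithm of~\cite{aks}, for all $n$ honest orderings in parallel. In one step, every agent occurs in at most $n$ questions, so each question shares an agent with at most $3(n-1)$ others. Greedy coloring splits the questions into at most $3n-2$ classes, within which no agent is shared. Each of the $O(\log n)$ steps thus takes at most $3n-2$ iterations.
\end{proof}

Without adaptivity, the bound of Theorem~\ref{thm:main} is optimal for deterministic attacks up to a factor of $2+o(1)$.

\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, every deterministic, non-adaptive attack that learns everything uses at least $\binom n2$ iterations.
\end{proposition}

\begin{proof}
Fix an honest agent $h$ and the lists of all other honest agents. For each submitted matrix, consider the first round in which $h$ must choose among two or more agents, and let $S$ be the set of these agents. If there is no such round, let $S=\emptyset$. The list of $h$ plays no role before this choice, so $S$ does not depend on it.

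With fewer than $\binom n2$ iterations, some pair $\{d,d'\}$ equals none of the sets $S$. Take two lists for $h$ that have $d$ and $d'$ in the last two places and differ only in their order. Every nonempty $S$ contains an agent that $h$ prefers to both $d$ and $d'$, so from that choice onward $h$ always holds such an agent. The order of $d$ and $d'$ therefore never affects a decision, and the two lists give the same matching in every iteration.
\end{proof}

\section{Conclusion}

When the whole proposing side colludes, one run of the Gale-Shapley algorithm can be made to answer $\lfloor n/2\rfloor$ disjoint comparisons. The $n^2$ bound of~\cite{source} then follows from a tournament schedule, and parallel sorting lowers it to $O(n\log n)$ for adaptive attacks. For $n\ge2$, every deterministic attack that learns everything needs at least $n$ iterations in the worst case, since there are $(n!)^n$ honest matrices and only $n!$ matchings. We leave open whether $O(n)$ adaptive iterations suffice.

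\end{document}
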